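\documentclass[prd,nofootinbib,preprint,12pt]{revtex4}

\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dg}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\newtheorem{propos}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Testing the compatibility of independent data sets at the optimal
rate in linear Gaussian fits}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how large a disagreement between independent data sets must be
before a test can find it, when it is not known which sets disagree. The data
are Gaussian with known covariance, and the predictions are linear in the
parameters. Disagreement is measured by the strongest pull that two
complementary groups of data sets exert on the global fit. We show that the
standard and the parameter goodness-of-fit are feasible points of one convex
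minimisation problem. Its solution defines a new test and an effective number
of degrees of freedom $P_e$. At fixed error probabilities this test detects
every disagreement larger than a constant times $\sqrt{P_e}$, in units of
$\Delta\chi^2$, and no test of any kind improves on this by more than a
constant factor. The constants do not depend on the numbers of data points,
data sets or parameters, nor on the sensitivities of the experiments. The two
older tests can miss this limit by an unbounded factor. The same number $P_e$
fixes the order of the $\Delta\chi^2$ tolerance needed for error bars which
remain valid when the data sets are reweighted.
\end{abstract}

\maketitle

\section{Introduction}

The result of a global fit can be trusted only if the experiments entering it
agree with each other. The minimum of the total $\chi^2$, the {\it standard
goodness-of-fit} (SG), is a poor judge of this. With $N$ data points it
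fluctuates by about $\sqrt{2N}$, and a serious conflict can disappear in these
fluctuations~\cite{collins}. Maltoni and Schwetz~\cite{MS} analysed a remedy,
the {\it parameter goodness-of-fit} (PG) of Ref.~\cite{MSTV}, in which the
minima of the individual data sets are subtracted. They showed that it has
$P_c=\sum_r P_r-P$ degrees of freedom (d.o.f.), where $P$ is the number of
parameters and $P_r$ the number constrained by data set $r$. A related
statistic is used in cosmology~\cite{raveri}, and the PG has recently been
extended to data sets with a common prior~\cite{coloma}.

The PG solves the dilution problem only in part. If the data sets are merged
into two groups, one has to guess where the conflict lies. If they are kept
apart, each adds $P_r$ d.o.f., however feeble its sensitivity, and the
dilution returns. This leaves a basic question open. How much dilution is
unavoidable for a given collection of experiments, and which test suffers no
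more than that?

In this paper we answer the question for Gaussian data with known covariance
and predictions linear in the parameters. We measure a conflict by its effect
on the fit, through a {\it tension} $\tau$ which is maximised over all
divisions of the data sets into two groups. We construct a statistic, the
{\it weighted goodness-of-fit} (WG), and a number $P_e\le P_c$, both from a
convex programme. Our main result, Propositions~\ref{prop:upper}
and~\ref{prop:lower}, is that the smallest $\tau^2$ which can be detected with
given error probabilities is of order $\sqrt{P_e}$, and that the WG attains
this order. The constants are explicit and depend only on the two error
probabilities. No condition is imposed on the information matrices of the
experiments.

Several ingredients have a history. Collins and Pumplin~\cite{collins}
proposed to diagnose a fit by varying the weights of its data sets, and
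Ref.~\cite{andrews} relates the analogue of the SG to the range of estimates
obtainable with arbitrary weight matrices. Tegmark~\cite{tegmark} optimised a
quadratic statistic against a discrepancy of specified covariance. Our
criterion of optimality is the minimax one~\cite{ingster}. For $P=1$ the
tension is a weighted $\ell_1$ norm, for which the optimal rate is known in the
case of independent coordinates and no fitted parameters~\cite{ingster,chhor}.
The exponent $2/3$ which we meet below occurs there, and in the multinomial
test of Ref.~\cite{valiant}. For general sets of alternatives,
Ref.~\cite{abdalla} gives a lower bound which is sharp under regularity
conditions. To our knowledge the present result is the first to cover any
number of fitted parameters and arbitrary, non-commuting information matrices,
and it loses no power or logarithm of a dimension.

The paper is organised as follows. In Sec.~\ref{sec:tests} we define the
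tension and the WG. The optimality is proved in Sec.~\ref{sec:proof}, where we
also give a formula for $P_e$ and a sharper result for the case that no data
set dominates. Examples are discussed in Sec.~\ref{sec:examples}. In
Sec.~\ref{sec:errors} we turn to selected parameters and to error bars, and
Sec.~\ref{sec:conclusions} contains the conclusions.

\section{Goodness-of-fit tests and tension}
\label{sec:tests}

\subsection{The standard and the parameter goodness-of-fit}

Consider $D$ independent Gaussian data sets with known covariance matrices.
After a linear transformation of each set, the data form a vector
$x=(x_1,\ldots,x_D)\in\R^N$ with unit covariance and unknown mean $\mu$. The
theory predicts $\mu_r=A_r\theta$, or $\mu=A\theta$ for short, with
$\theta\in\R^P$ and $A$ of rank $P$. We call $F_r=A_r^TA_r$ the information
matrix of set $r$, write $P_r$ for its rank, and choose the parameters so that
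\begin{equation}
  \sum_r F_r=A^TA=1 .
\end{equation}
The best fit is then $\tilde\theta=A^Tx$, and
$\Delta\chi^2(\theta)=|\theta-\tilde\theta|^2$. These assumptions are in force
throughout.

We write $\|X\|$ for the operator norm, $\|X\|_2^2=\tr X^TX$, and $X\succeq Y$
if $X-Y$ is positive semi-definite. The largest share of information held by
one data set is
\begin{equation}
  h=\max_r\|F_r\| .
\end{equation}
If $h=1$, some combination of parameters enters only one data set and can be
minimised out beforehand. This changes neither the SG, nor the PG, nor the
tension defined below. We assume that this has been done and that some
parameter remains, so that $h<1$ and $P\ge1$.

Let $H=AA^T$ be the projector on the predictions and $Q=1-H$ the projector on
the residuals. A matrix is called {\it block diagonal} if it does not connect
different data sets. Let $G$ be the block diagonal matrix whose block $r$
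projects on the range of $A_r$, so that $GH=H$. The SG and the PG use the
statistics
\begin{equation}\label{eq:sgpg}
  \chi^2_{\rm min}=x^TQx ,\qquad
  \bar\chi^2_{\rm min}=x^T(G-H)x=x^TQGQx ,
\end{equation}
with $N-P$ and $P_c$ d.o.f., respectively~\cite{MS}.

\subsection{The tension of a global fit}

Now let $\mu\in\R^N$ be arbitrary. The expected pull of data set $r$ on the
parameters is
\begin{equation}
  g_r=-\tfrac12\,\E\,\nabla\chi^2_r(\tilde\theta)=A_r^T(Q\mu)_r ,
  \qquad \sum_r g_r=0 .
\end{equation}
A {\it split} of the data sets into two groups is a vector $s\in\{\pm1\}^D$.
Let $J_s$ be the matrix which multiplies block $r$ by $s_r$. We define the
tension by
\begin{equation}\label{eq:tau}
  \tau(\mu)=\max_s\tau_s(\mu),\qquad
  \tau_s(\mu)=\Big|\sum_r s_rg_r\Big|=|HJ_sQ\mu| .
\end{equation}
It vanishes exactly when all $g_r$ vanish, that is, when the expected
$\chi^2$-functions of all data sets have a common minimum. This is the
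hypothesis tested by the PG. The size of $\tau$ has two interpretations.

First, merge the data into the two groups of a split, and let $\lambda_s$ be
the non-centrality of the PG for these two groups. Put $B_s=\sum_rs_rF_r$ and
$d=\sum_rs_rg_r$. The groups have information $(1\pm B_s)/2$ and pulls $\pm
d/2$. Hence $\lambda_s=d^T(1-B_s^2)^{-1}d$, with the inverse taken on the
range of $1-B_s^2$, which contains $d$. Therefore
\begin{equation}\label{eq:lambda}
  (1-\|B_s\|^2)\,\lambda_s\le\tau_s^2\le\lambda_s .
\end{equation}
For groups of equal sensitivity, $\tau_s^2$ is just the signal available to
somebody who knows the split.

Second, $\tau$ tells us how much the fit depends on which data are trusted.
Fix $0<\eta\le1/2$, and call weights $w\in[0,1]^D$ {\it admissible} if
$F_w\equiv\sum_rw_rF_r\succeq\eta\,1$. The expected best fit of $\sum_rw_r\chi_r^2$
is $\theta_w=\theta_1+F_w^{-1}\sum_rw_rg_r$, where $\theta_1=A^T\mu$ belongs to
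unit weights. Then
\begin{equation}\label{eq:shift}
  \frac{\tau}{4}\le\max_{w\ \rm admissible}|\theta_w-\theta_1|
  \le\frac{\tau}{2\eta}.
\end{equation}
The upper bound follows from $\sum_rw_rg_r=\frac12\sum_r(2w_r-1)g_r$ and
convexity. For the lower bound take $w_r=(3+s_r)/4$ with the maximising split,
and use $F_w\preceq1$.

\subsection{The weighted goodness-of-fit}

Let $W$ be symmetric and block diagonal, with $W\succeq H$. Since $J_sWJ_s=W$,
we have $J_sHJ_s\preceq W$ for every split, and thus
\begin{equation}\label{eq:dom}
  \tau(\mu)^2\le\mu^TQWQ\mu .
\end{equation}
A tension $\tau$ therefore raises the mean of $x^TQWQx$ by at least $\tau^2$,
wherever it is located.\footnote{Bounding a maximum over signs by a diagonal
majorant is the usual semi-definite relaxation, see e.g.\
Ref.~\cite{nesterov}.} If the theory is correct, the variance of this statistic
is $2\|QWQ\|_2^2$. We make it as small as possible:
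\begin{equation}\label{eq:Pe}
  P_e=\min\big\{\|QWQ\|_2^2:\ W\text{ block diagonal},\ W\succeq H\big\}.
\end{equation}
The minimum is attained and positive (Lemma~\ref{lem:dual}). The minimising
$K=QWQ$ is unique, being the point of smallest norm in a convex set. The WG
rejects for large values of
\begin{equation}
  t=x^TKx .
\end{equation}
If the theory is correct, $t$ is distributed as $\sum_jk_j\chi^2_{1,j}$, with
$k_j$ the eigenvalues of $K$ and independent $\chi^2$-variables of one d.o.f.
This gives an exact $p$-value, independent of $\theta$.

Both $W=1$ and $W=G$ are allowed in Eq.~\eqref{eq:Pe}. By Eq.~\eqref{eq:sgpg}
they give the SG and the PG, so that
\begin{equation}
  P_e\le P_c\le N-P .
\end{equation}
Replacing $W$ by $GWG$ preserves the constraint and does not increase the
objective. Hence Eq.~\eqref{eq:Pe} is a convex programme in $D$ matrices of
sizes $P_r\times P_r$, and no search over splits is needed. Like the PG, the
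WG requires only the functions $\Delta\chi^2_r(\theta)$.

\section{The optimality of the weighted goodness-of-fit}
\label{sec:proof}

We denote the level of a test by $\alpha$ and the required power by $1-\beta$,
with $0<\alpha,\beta<1$. The block diagonal part of a matrix is $\Dg(X)$. It
equals the average of $J_sXJ_s$ over all splits, and satisfies
\begin{equation}
  \tr[\Dg(X)Y]=\tr[X\Dg(Y)],\qquad \|\Dg(X)\|_2\le\|X\|_2,\qquad
  \|\Dg(H)\|=h .
\end{equation}

\subsection{The sensitivity of the WG}

\begin{propos}\label{prop:upper}
The WG of level $\alpha$ rejects with probability at least $1-\beta$ for every
$\mu$ with
\begin{equation}
  \tau(\mu)^2\ge\Big(3+8\ln\frac1{\alpha\beta}\Big)\sqrt{P_e}\,.
\end{equation}
\end{propos}

Put $u=\ln(1/\alpha)$. By Lemma~1 of Ref.~\cite{laurent}, the sum
$\sum_jk_j\chi^2_{1,j}$ exceeds $\tr K+2\|K\|_2\sqrt u+2\|K\|u$ with
probability at most $e^{-u}$. As $\|K\|\le\|K\|_2=\sqrt{P_e}$, the critical
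value is at most $\tr K+(1+3u)\sqrt{P_e}$.

Next let $q=\mu^TK\mu$. For a normal variable $y$ of mean $m$ and variance one,
and $k\ge0$,
\[
  \ln\E e^{-ky^2}=-\tfrac12\ln(1+2k)-\frac{km^2}{1+2k}
  \le-k(1+m^2)+k^2(1+2m^2).
\]
Diagonalising $K$ and using $\mu^TK^2\mu\le q\sqrt{P_e}$, we find for
$\ell\ge0$
\[
  \ln\E e^{-\ell(t-\tr K-q)}\le\ell^2\big(P_e+2q\sqrt{P_e}\big).
\]
By Chernoff's bound, for any $v>0$ we have with probability at least
$1-e^{-v}$
\begin{equation}\label{eq:tail}
  t-\tr K>q-2\sqrt{v\big(P_e+2q\sqrt{P_e}\big)}
  \ge\frac q2-\Big(\frac14+4v\Big)\sqrt{P_e}\,.
\end{equation}
The last step is $2\sqrt{XY}\le X/4+4Y$ with $X=\sqrt{P_e}+2q$ and
$Y=v\sqrt{P_e}$. Take $v=\ln(1/\beta)$. Then $t$ exceeds the critical value
once $q\ge(5/2+6u+8v)\sqrt{P_e}$, and $q\ge\tau^2$ by Eq.~\eqref{eq:dom}.
\hfill$\Box$

\subsection{The limit for arbitrary tests}

The WG was optimised only within a small class of quadratic statistics. The
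next result shows that little can be gained outside this class, for instance
by scanning over splits or over directions in parameter space.

\begin{propos}\label{prop:lower}
Let $\delta=1-\alpha-\beta>0$. Consider any test, possibly randomised, which
rejects with probability at most $\alpha$ at some point $A\theta$ of the
theory. Then there is a $\mu$ with
\begin{equation}
  \tau(\mu)^2\ge\frac{\delta}{10}\sqrt{P_e}
\end{equation}
at which the test rejects with probability less than $1-\beta$.
\end{propos}

The idea is that the Lagrange multiplier of Eq.~\eqref{eq:Pe} is the covariance
of a bias which, once multiplied by a random sign for each data set, is hard to
tell from noise. We need three lemmas. The first is stated in a form which
will be used again later.

\begin{lemma}\label{lem:dual}
Let $M\succeq0$ be non-zero, and let $\Pi=Q$ or $\Pi=1$. The minimum $n$ of
$\|\Pi W\Pi\|_2^2$ over block diagonal $W\succeq M$ is attained and positive.
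For a minimiser $W$ there is a matrix $Z\succeq0$ with
\begin{equation}\label{eq:kkt}
  \Dg(Z)=\Dg(\Pi W\Pi),\qquad (W-M)Z=0,\qquad \tr MZ=n .
\end{equation}
\end{lemma}

We have $\tr\Pi W\Pi=\tr[\Dg(\Pi)W]\ge(1-h)\tr W$. So the sublevel sets are
compact and the minimum is positive. The problem is convex and strictly
feasible, hence the Karush--Kuhn--Tucker conditions hold. On block diagonal
matrices the gradient of $\frac12\|\Pi W\Pi\|_2^2$ is $\Dg(\Pi W\Pi)$, and
these conditions are the first two relations. They imply
$\tr MZ=\tr WZ=\tr[W\Dg(Z)]=\tr[W\Pi W\Pi]=n$. \hfill$\Box$

Adding $A\theta$ to $\mu$ does not change $\tau$, so we may take $\theta=0$.
Write $\E_0$ for the expectation at $\mu=0$. For a distribution $\pi$ of $\mu$,
let $L_\pi(x)=\int e^{\mu\cdot x-|\mu|^2/2}\,d\pi(\mu)$ be the likelihood
ratio. A Gaussian integration gives
\begin{equation}\label{eq:LL}
  \E_0[L_\pi L_{\pi'}]=\E\,e^{\mu\cdot\mu'},
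\end{equation}
where $\mu\sim\pi$ and $\mu'\sim\pi'$ are independent. The next lemma is the
standard second moment method~\cite{ingster}.

\begin{lemma}\label{lem:second}
Suppose that $\pi$ is concentrated on a set $S$ and that
$\E_0L_\pi^2-1<4\delta^2$. Then a test which rejects with probability at most
$\alpha$ at $\mu=0$ has power less than $1-\beta$ at some point of $S$.
\end{lemma}

Indeed, the power averaged over $\pi$ is at most
$\alpha+\frac12\E_0|L_\pi-1|<\alpha+\delta$. \hfill$\Box$

\begin{lemma}\label{lem:signs}
Let $\eps$ and $s$ be independent vectors of independent, uniform signs. Put
$z=C\eps$, $Z=CC^T$ and $V=z^T\Dg(Z)z$. Let $\mathcal E$ be an event in
$(s,\eps)$ of probability $p>0$, invariant under $\eps\to-\eps$, on which
$V\le v<1$. If $\pi$ is the distribution of $\mu=J_sz$ given $\mathcal E$, then
\begin{equation}
  \E_0L_\pi^2-1\le\frac{(1-v)^{-1/2}-1}{p}.
\end{equation}
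\end{lemma}

Since $\pi$ is symmetric, the left side equals $\E[\cosh(\mu\cdot\mu')-1]$. The
integrand is non-negative, so at the cost of a factor $1/p$ we may drop the
conditioning of $\mu'=J_{s'}C\eps'$. Fix $(s,\eps)\in\mathcal E$ and write
$z'=C\eps'$. The average over $s'$ is
\[
  \E_{s'}\cosh(\mu\cdot\mu')=\prod_r\cosh(z_r\cdot z_r')
  \le\exp\Big[\tfrac12\sum_r(z_r\cdot z'_r)^2\Big]
  =\exp\big(\tfrac12\eps'^TU\eps'\big),
\]
where $U=C^T\Dg(zz^T)C\succeq0$ has trace $V$. With an auxiliary standard
normal vector $\xi$,
\[
  \E\,e^{\eps'^TU\eps'/2}=\E\,e^{\xi^TU^{1/2}\eps'}
  \le\E\,e^{\xi^TU\xi/2}=\det(1-U)^{-1/2}\le(1-V)^{-1/2}.
\]
This proves the lemma. \hfill$\Box$

Given $Z\succeq0$ and a symmetric $M$, we can multiply $C$ from the right by an
orthogonal matrix so that $C^TMC$ becomes diagonal. Then
\begin{equation}\label{eq:adapted}
  z^TMz=\tr MZ\qquad\text{for every }\eps .
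\end{equation}
We say that such a $z$ has covariance $Z$ and is {\it adapted} to $M$. This
device is taken from Ref.~\cite{nrt}.

To prove Proposition~\ref{prop:lower} we distinguish two cases, according to
how much of a sign-flipped bias the fit can absorb. This is measured by
\begin{equation}
  K_0=Q\Dg(H)Q,\qquad P_0=\|K_0\|_2^2 .
\end{equation}

{\it Case 1: $\sqrt{P_0}\ge\sqrt{P_e}/16$.} Averaging $\tau_s^2$ over the
splits shows that $\tau(\mu)^2\ge\mu^TK_0\mu$. Let $\kappa_j$ and $e_j$ be the
eigenvalues and orthonormal eigenvectors of $K_0$. With $a=1.6\,\delta$, let
$\pi$ be the distribution of
\[
  \mu=\sum_j\eps_j\big(a\kappa_j/\sqrt{P_0}\big)^{1/2}e_j .
\]
For every choice of signs, $\tau^2\ge a\sqrt{P_0}\ge\delta\sqrt{P_e}/10$. By
Eq.~\eqref{eq:LL},
\[
  \E_0L_\pi^2=\prod_j\cosh\big(a\kappa_j/\sqrt{P_0}\big)
  \le e^{1.28\,\delta^2}\le1+2.6\,\delta^2 ,
\]
and Lemma~\ref{lem:second} applies.

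{\it Case 2: $\sqrt{P_0}<\sqrt{P_e}/16$.} Take $Z$ from Lemma~\ref{lem:dual}
with $M=H$ and $\Pi=Q$. With $a=0.4\,\delta$, let $z$ have covariance
$Z_a=aZ/\sqrt{P_e}$ and be adapted to $H$. Then $|Hz|^2=a\sqrt{P_e}$
identically, and $\Dg(Z_a)=a\Dg(K)/\sqrt{P_e}$. For $V=z^T\Dg(Z_a)z$ and a
random split $s$ it follows that
\begin{equation}
  \E V=\|\Dg(Z_a)\|_2^2\le a^2,\qquad
  \E|HJ_sz|^2=\tr[H\Dg(Z_a)]=\frac{a\tr K_0K}{\sqrt{P_e}}\le a\sqrt{P_0}.
\end{equation}
By Markov's inequality the event
\[
  \mathcal E=\big\{V\le4a^2,\ \ |HJ_sz|^2\le4a\sqrt{P_0}\big\}
\]
has probability at least $1/2$. We evaluate the tension of $\mu=J_sz$ on the
same split $s$ which generated it:
\begin{equation}\label{eq:key}
  \tau_s(\mu)=|HJ_s(1-H)J_sz|\ge|Hz|-|HJ_sz| .
\end{equation}
On $\mathcal E$ the last term is at most $|Hz|/2$, so that
$\tau^2\ge a\sqrt{P_e}/4=\delta\sqrt{P_e}/10$. For the distribution of $\mu$
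given $\mathcal E$, Lemma~\ref{lem:signs} yields
\[
  \E_0L_\pi^2-1\le2\big[(1-0.64\,\delta^2)^{-1/2}-1\big]\le\tfrac43\delta^2 ,
\]
by convexity in $\delta^2$. Lemma~\ref{lem:second} completes the proof of
Proposition~\ref{prop:lower}. \hfill$\Box$

\subsection{The effective number of degrees of freedom}

Let $P_u$ be the minimum of $\tr W^2$ over block diagonal $W\succeq H$, and
$W_u$ the minimiser. This is Eq.~\eqref{eq:Pe} without the projectors $Q$.
Note that $P_u\ge\tr H^2=P$.

\begin{propos}\label{prop:formula}
One has $(1-2h)P_u\le P_e\le P_u$, and
\begin{equation}\label{eq:formula}
  P_u=\max_{R\succeq0,\ \tr R=1}
  \Big[\sum_r\tr\big(R^{1/2}F_rR^{1/2}\big)^{2/3}\Big]^3 ,
\end{equation}
where $R$ is a $P\times P$ matrix. For a suitable maximiser $R$, the blocks of
$W_u$ are $(P_u\,A_rRA_r^T)^{1/3}$.
\end{propos}

For block diagonal $W\succeq0$ we have $\tr HW^2=\tr[\Dg(H)W^2]\le h\tr W^2$.
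Hence
\[
  \tr W^2\ge\|QWQ\|_2^2=\tr W^2-2\tr HW^2+\|HWH\|_2^2\ge(1-2h)\tr W^2 ,
\]
which gives the first claim.

Put $Y=\Dg(ARA^T)$, so that the sum in Eq.~\eqref{eq:formula} is $\tr Y^{2/3}$.
If $W\succeq H$ is block diagonal and invertible, then $A^TW^{-1}A\preceq1$ and
thus $\tr W^{-1}Y\le1$. H\"older's inequality for Schatten norms, applied to
$Y^{1/2}=W^{1/2}\cdot W^{-1/2}Y^{1/2}$, gives
\[
  (\tr Y^{2/3})^{3/4}\le(\tr W^2)^{1/4}(\tr W^{-1}Y)^{1/2}\le(\tr W^2)^{1/4}.
\]
Letting $W$ decrease to $W_u$ shows that $(\tr Y^{2/3})^3\le P_u$. For
equality, take $Z$ from Lemma~\ref{lem:dual} with $M=H$ and $\Pi=1$, so that
$\Dg(Z)=W_u$ and $W_uZ=HZ$. The matrix $R=A^TZA/P_u$ has trace one, and
\begin{equation}\label{eq:cube}
  P_uY=\Dg(HZH)=\Dg(W_uZW_u)=W_u^3 .
\end{equation}
Therefore $\tr Y^{2/3}=P_u^{1/3}$. \hfill$\Box$

\subsection{The limit in which no data set dominates}

Propositions~\ref{prop:upper} and~\ref{prop:lower} leave a constant factor
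open. For $h\to0$ we can say more. Let $\Phi$ be the normal distribution
function, define $n_\alpha$ by $\Phi(n_\alpha)=1-\alpha$, and put
$\Psi(a)=\Phi(a/\sqrt2-n_\alpha)$. By the {\it guaranteed power} of a test we
mean the infimum of its power over all $\mu$ with $\tau^2\ge a\sqrt{P_e}$.

\begin{propos}\label{prop:sharp}
Fix $\alpha$ and $a>0$, and consider a sequence of fits with $h\to0$. The
number of parameters may vary along the sequence.

(i) The guaranteed power of the WG is at least $\Psi(a)-o(1)$.

(ii) If $a<1$, the guaranteed power of any test of level $\alpha$ is at most
\begin{equation}\label{eq:envelope}
  \Psi(a)+\sqrt{\alpha\big[(1-a^2)^{-1/2}-e^{a^2/2}\big]}+o(1).
\end{equation}

(iii) If $b\equiv(h\ln2P)^{1/4}\to0$, both statements remain true with $\tau^2$
replaced by the largest PG non-centrality $\lambda_s$ among the splits with
$\|B_s\|\le b$.
\end{propos}

The square root in Eq.~\eqref{eq:envelope} is $O(a^2)$, whereas
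$\Psi(a)-\alpha$ is of first order in $a$. So in this limit no test has a
steeper onset of guaranteed power than the WG, and $P_e$ is the right number of
d.o.f.\ including its normalisation.

For (i), note that $HZH\preceq(\tr HZ)H$ in Eq.~\eqref{eq:cube}. Thus
$\|W_u\|^3\le hP_u$, and $\|W_u\|\le h^{1/3}\sqrt{P_u}$ because $P_u\ge1$.
Since $K$ is the point of smallest norm in a convex set containing $QW_uQ$,
\[
  \|QW_uQ-K\|_2^2\le P_u-P_e\le2hP_u .
\]
Consequently $\|K\|=o(\sqrt{P_e})$. Write $x=\mu+\xi$, so that
$t=\xi^TK\xi+2\mu^TK\xi+q$. By Lyapunov's theorem
$(\xi^TK\xi-\tr K)/\sqrt{2P_e}$ is asymptotically standard normal. The middle
term has variance at most $4\|K\|q=o(q^2)$, uniformly in $q\ge a\sqrt{P_e}$.
This proves (i).

For (ii) we keep the same $Z$. Let $z$ have covariance $aZ/\sqrt{P_u}$ and be
adapted to $H$, and let $\pi$ be the distribution of $\mu=J_sz$. The block
diagonal part of this covariance is $\Sigma=aW_u/\sqrt{P_u}$, with
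$\tr\Sigma^2=a^2$ and $\|\Sigma\|\to0$. As $z$ lies in the range of $Z$, we
have $W_uz=Hz$, and therefore identically
\[
  V=z^T\Sigma z=\mu^T\Sigma\mu=a^2 .
\]
Let $L_*$ be the likelihood ratio for a normally distributed $\mu$ with mean
zero and covariance $\Sigma$. Lemma~\ref{lem:signs} with $p=1$ and
Eq.~\eqref{eq:LL} give
\[
  \E_0L_\pi^2\le(1-a^2)^{-1/2},\qquad \E_0L_\pi L_*=e^{a^2/2},\qquad
  \E_0L_*^2=\det(1-\Sigma^2)^{-1/2}\to e^{a^2/2}.
\]
By the Cauchy--Schwarz inequality, the average powers of a test under $L_\pi$
and $L_*$ differ by at most $[\alpha\,\E_0(L_\pi-L_*)^2]^{1/2}$. Up to $o(1)$,
this is bounded by the square root in Eq.~\eqref{eq:envelope}. By the
Neyman--Pearson lemma, the best test against $L_*$ uses
$x^T\Sigma(1+\Sigma)^{-1}x$. After centring, this statistic is asymptotically
normal with variance $2a^2$ under both hypotheses, and the means differ by
$a^2+o(1)$. Its power thus tends to $\Psi(a)$.

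It remains to check the tension. We have $|Hz|^2=a\sqrt{P_u}$ and
\[
  \E|HJ_sz|^2=\tr[\Dg(H)\Sigma]\le a\sqrt{hP}\le a\sqrt{hP_u}\,.
\]
So Eq.~\eqref{eq:key} gives $\tau_s^2\ge(1-o(1))\,a\sqrt{P_e}$ with probability
tending to one. Running the argument with a number slightly larger than $a$,
and letting it decrease to $a$, proves (ii).

For (iii), the statement about the WG follows from (i) and the first inequality
of Eq.~\eqref{eq:lambda}. The matrix inequality of Ref.~\cite{tropp}
(Theorem~4.1) bounds the probability of $\|B_s\|>b$ for a random split by
$2P\exp(-b^2/2\sigma^2)$, where $\sigma^2=\|\sum_rF_r^2\|\le h$. This tends to
zero. Since $\lambda_s\ge\tau_s^2$, the proof of (ii) carries over.
\hfill$\Box$

\section{Examples and discussion}
\label{sec:examples}

\subsection{Two experiments}

For $D=2$ there is essentially one split, with matrix $J$. Every allowed $W$
obeys $QWQ\succeq QJHJQ$, and $W=H+JHJ$ gives equality. Hence $K=QJHJQ$. Choose
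parameters in which $F_1$ and $F_2=1-F_1$ are diagonal, as in
Ref.~\cite{pumplin}, and let $f_j$ be the eigenvalues of $F_1$. If $d_j$ is the
difference of the two determinations of parameter $j$, divided by its error,
then
\begin{equation}
  t=\sum_j4f_j(1-f_j)\,d_j^2,\qquad P_e=\sum_j\big[4f_j(1-f_j)\big]^2 ,
\end{equation}
whereas the PG uses $\sum_jd_j^2$. A parameter counts fully if both experiments
measure it equally well, and it drops out continuously as one of them loses
sensitivity. For a single shared parameter the two tests coincide.

\subsection{Consistency of WG and PG for equal experiments}

Let $F_r=1/D$ for all $r$. Then $\Dg(H)=G/D$ and $P_c=(D-1)P$. For any allowed
$W$,
\[
  \|QWQ\|_2\sqrt{P_c}\ge\tr[W(G-H)]=(D-1)\tr WH\ge P_c .
\]
Thus $P_e=P_c$ and $K=G-H$, so the WG is the PG. By
Proposition~\ref{prop:lower}, the dilution of the PG by a large number of
equally sensitive experiments cannot be avoided, apart from a constant factor.

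\subsection{Dilution by weak data sets}

Add to a fit further data sets which depend on the same parameters. Suppose
that their ranks sum to $m$, and that their information matrices sum to at most
$\gamma$ times the new total. Then $P_c$ grows by $m$, whatever $\gamma$ is. In
contrast,
\begin{equation}\label{eq:add}
  (P_e^{\rm new})^{1/3}\le(P_u^{\rm old})^{1/3}+(m\gamma^2)^{1/3}.
\end{equation}
To see this, use Eq.~\eqref{eq:formula}, whose constraint reads
$\tr(R\sum_rF_r)=1$ in a general parametrisation. The old data sets contribute
at most $(P_u^{\rm old})^{1/3}$ to the sum. The new ones supply at most $m$
non-zero eigenvalues with sum at most $\gamma$, and H\"older's inequality
bounds their contribution by $m^{1/3}\gamma^{2/3}$.

For one parameter the $F_r$ are numbers, $P_u=(\sum_rF_r^{2/3})^3$, and the
weights in $W_u$ are proportional to $F_r^{1/3}$. Take two equally precise
experiments, and $m$ equal weak ones which share a fraction $\gamma$ of the
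information. For $\gamma=m^{-1/2}$ we get $P_e\le(2^{1/3}+1)^3<12$, while
$P_c=m+1$. Opposite biases of the two precise experiments, with non-centrality
$\lambda$, produce the tension $\tau^2=(1-\gamma)\lambda$. If $\lambda\to\infty$
with $\lambda=o(\sqrt m)$, the power of the WG tends to one, and those of the
PG and the SG tend to $\alpha$. Both older tests can therefore miss the optimal
sensitivity by an unbounded factor.

As a numerical illustration let $m=1000$ and $\gamma=0.01$, so that
$P_u\simeq5.05$. Suppose that the precise results differ by $5\sigma$, and that
all other contributions equal their expectation values. The PG is then $1025$
for $1001$ d.o.f., with $p\simeq0.3$. The weights in $W_u$ are $1.36$ and
$0.037$, and the statistic built from them gives $p\simeq7\times10^{-7}$.

\subsection{General remarks on the WG}

({\it a}) Equations~\eqref{eq:lambda} and~\eqref{eq:dom} also hold with the
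data $x$ in place of $\mu$. Hence $(1-\|B_s\|^2)$ times the observed PG
statistic of any split is at most $t$. Referring this product to the
distribution of $t$ gives a conservative $p$-value, even if the split was
chosen after looking at the data.

({\it b}) The optimality refers to $\tau$, which discounts a discrepant data
set if it has little influence on the fit. If the agreement of one particular
small sample is the question, the PG for that split is the appropriate test.

({\it c}) The upper constant grows like $\ln(1/\alpha)$ and the lower one does
not. We do not claim that the dependence on $\alpha$ is optimal as
$\alpha\to0$. Nor do the proofs cover non-linear predictions or physical
boundaries.

({\it d}) Common Gaussian systematic errors which enter linearly can be
included as in Ref.~\cite{MS}. Their pulls become parameters, and their penalty
terms become additional data sets.

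\section{Selected parameters and error bars}
\label{sec:errors}

\subsection{Tension in selected parameters}

Often only some combinations $\Lambda\theta$ are of interest, where the matrix
$\Lambda$ has orthonormal rows. Their first order response to a change of
weights is measured by
\begin{equation}
  \tau_\Lambda(\mu)=\max_s\Big|\Lambda\sum_rs_rg_r\Big|
  =\max_s|MJ_sQ\mu|,\qquad M=A\Lambda^T\Lambda A^T .
\end{equation}
Here $M$ is a projector. Define $P_\Lambda$, $K_\Lambda$ and the corresponding
test by Eq.~\eqref{eq:Pe}, with the constraint $W\succeq M$.

\begin{propos}\label{prop:selected}
Proposition~\ref{prop:upper} holds for this test with $\tau_\Lambda$ and
$P_\Lambda$. Proposition~\ref{prop:lower} holds for $\tau_\Lambda$ and
$P_\Lambda$ with the factor $1/10$ replaced by $1/(8\pi)$ if $\Lambda$ has one
row, and by $(1-h)^2/500$ in general.
\end{propos}

The proof of Proposition~\ref{prop:upper} is unchanged. For one row write
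$M=yy^T$ and $y=\sum_ry_r$, with $y_r$ supported in block $r$. Put
$\Sigma=K_\Lambda/\sqrt{P_\Lambda}$ and $m=\sum_r(y_r^T\Sigma y_r)^{1/2}$. With
$Z$ from Lemma~\ref{lem:dual} for $\Pi=Q$, the triangle inequality gives
\[
  m=P_\Lambda^{-1/4}\sum_r(y_r^TZy_r)^{1/2}
  \ge P_\Lambda^{-1/4}(y^TZy)^{1/2}=P_\Lambda^{1/4}.
\]
Let $\mu$ be normal with mean zero and covariance $a\Sigma$, where
$a=\delta/4$. Then $\tau_\Lambda=\sum_r|y_r\cdot\mu|$ has mean $m\sqrt{2a/\pi}$
and second moment at most $am^2$. By the Paley--Zygmund inequality, the
symmetric event $\tau_\Lambda^2\ge am^2/(2\pi)$ has probability at least
$1/(2\pi)$. Condition on it. Dropping the conditioning of both $\mu$ and $\mu'$
in $\E[\cosh(\mu\cdot\mu')-1]$ bounds this quantity by
\[
  4\pi^2\big[\det(1-a^2\Sigma^2)^{-1/2}-1\big]\le4\pi^2a^2<4\delta^2 ,
\]
and Lemma~\ref{lem:second} applies.

In general, take $Z$ and the minimum $n\ge P_\Lambda$ from
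Lemma~\ref{lem:dual} with $\Pi=1$. Put $p_0=e^{-4}/4$ and
$a=(1-h)^2p_0\delta/2$. Let $z$ have covariance $aZ/\sqrt n$ and be adapted to
$M$, and set
\[
  \hat z=\Dg(Q)^{-1}z,\qquad \mu=J_s\hat z .
\]
For fixed $z$, the expression $z^TMJ_sQJ_s\hat z$ is a polynomial of degree at
most two in $s$, with mean $|Mz|^2=a\sqrt n$. Such a polynomial is at least as
large as its mean with probability at least $p_0$ (Theorem~9.24 of
Ref.~\cite{odonnell}). When this happens, the Cauchy--Schwarz inequality gives
$\tau_\Lambda^2\ge a\sqrt n$.

The variable $V$ of Lemma~\ref{lem:signs} belonging to $\hat z$ has mean at
most $a^2/(1-h)^4=(p_0\delta/2)^2$. If we require in addition
$V\le p_0\delta^2/2$, an event of probability at least $p_0/2$ remains, and it
is invariant under $\eps\to-\eps$. Lemma~\ref{lem:signs} gives
$\E_0L_\pi^2-1\le\delta^2$. Since $p_0/2>1/500$, Lemma~\ref{lem:second}
finishes the proof. \hfill$\Box$

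\subsection{The tolerance}

In fits of parton distributions the rule $\Delta\chi^2=1$ is commonly replaced
by $\Delta\chi^2=T^2$, with a {\it tolerance} $T$ meant to allow for
disagreement among the data~\cite{cteq}. Our results show how large it must be
for one precise version of this purpose. Call a function $T(x)\ge0$ a {\it
valid tolerance} if
\begin{equation}
  {\rm Prob}\big(|c\cdot(\tilde\theta-\theta_w)|\le T\big)\ge1-\alpha
\end{equation}
for every $\mu\in\R^N$, every admissible $w$ and every unit vector $c$. In
particular, such error bars cover the true value whenever an unknown collection
of data sets with $\sum F_r\succeq\eta\,1$ is unbiased, however wrong the
others are.

\begin{propos}\label{prop:tolerance}
Let $\alpha\le1/8$, $0<\eta\le1/2$ and $v=\ln(2/\alpha)$. The tolerance
\begin{equation}
  T=n_{\alpha/4}+\frac{\sqrt{\max(\bar q,0)}}{2\eta},\qquad
  \bar q=2(t-\tr K)+\big(\tfrac12+8v\big)\sqrt{P_e}\,,
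\end{equation}
is valid, and if the theory is correct it obeys
$\E T^2\le2n_{\alpha/4}^2+(1+4v)\sqrt{P_e}/\eta^2$. Conversely, every valid
tolerance has $\E T^2\ge(1+\sqrt{P_e})/6000$ at every point of the theory.
\end{propos}

By Eqs.~\eqref{eq:dom} and~\eqref{eq:tail}, $\tau^2\le\bar q$ with probability
at least $1-\alpha/2$. The variable $c\cdot(\tilde\theta-\theta_1)$ is standard
normal, so validity follows from Eq.~\eqref{eq:shift}. If the theory is
correct, $t-\tr K$ has mean zero and variance $2P_e$. Hence
$\E\max(\bar q,0)\le(2+8v)\sqrt{P_e}$, which gives the upper bound.

For the converse we use the familiar reduction of a confidence statement to a
test, cf.\ Ref.~\cite{li}. Put $\rho^2=\sqrt{P_e}/40$. If $\tau(\mu)\ge\rho$,
Eq.~\eqref{eq:shift} provides an admissible $w$ with
$|\theta_w-\theta_1|\ge\rho/4$. Take $c$ along $\theta_w-\theta_1$. Both points
are covered with probability at least $3/4$, and then $T\ge\rho/8$. So the test
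which rejects for $T\ge\rho/8$ has power at least $3/4$ whenever $\tau\ge\rho$.
By Proposition~\ref{prop:lower}, with level $1/2$ and $\beta=1/4$, it rejects
with probability greater than $1/2$ at every point of the theory. Thus
$\E T^2\ge\sqrt{P_e}/5120$. Moreover $T$ is at least the modulus of a standard
normal variable with probability at least $7/8$, whence
$\E T^2\ge{\rm Prob}(T\ge1)\ge0.19$. The two bounds together give the claim.
\hfill$\Box$

For fixed $\alpha$ and $\eta$, the smallest expected $T^2$ for compatible data
is therefore of order $1+\sqrt{P_e}$. Depending on the experiments, this ranges
from order one to order $\sqrt N$, the two scales contrasted in
Ref.~\cite{collins}. We have not tried to optimise the constants.

\section{Conclusions}
\label{sec:conclusions}

We have considered linear fits to independent Gaussian data sets with known
covariance, and asked how well a conflict can be detected when its location is
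unknown. At fixed error probabilities, the smallest detectable squared tension
is $\sqrt{P_e}$ up to constants which do not depend on the fit. The number
$P_e$ is the value of the convex programme~\eqref{eq:Pe}. Its solution is a
test with this sensitivity, and its Lagrange multiplier is the main tool in
showing that no test does substantially better.

The SG and the PG are particular feasible points of the programme. The PG is
the solution for equally sensitive experiments, and it can be worse by an
arbitrarily large factor when many weak data sets are present. The same number
$P_e$ gives the order of the tolerance needed if error bars are to remain valid
when data sets are dropped or reweighted. The optimal dependence on a very
small level $\alpha$, and the extension to non-linear models, remain open.

\end{document}
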